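# Reconstruction with Projection Denoisers on Arbitrary Nonconvex Models: A Sharp Threshold for Global Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**—Cadzow-type algorithms for generalized finite rate of innovation (GenFRI) alternate linear steps with a projection onto a nonconvex model. Their recent convergence theory is local. We determine when global guarantees, valid for every model, are possible for algorithms that access the model only through such a projection. Let $\kappa$ be the ratio of the largest to the smallest squared gain of the measurement operator on differences of model points. Projected gradient descent is known to converge when $\kappa<2$. We prove that $2$ is the exact limit for all efficient algorithms. For $\kappa\le2$, an averaged scheme converges from any initialization with polynomially many projections. For $\kappa>2$, noiseless data and an $n$-dimensional null space, the number of projections needed to halve the error is $((\kappa+2)/4)^{n/2+o(n)}$ in the worst case over models and operators. For finite integer models with a polynomial-time exact projection, the same threshold separates polynomial-time recovery from NP-hardness under randomized reductions. The lower bounds use specially constructed models and do not assert hardness for the full FRI model.

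## I. Introduction

A finite-rate-of-innovation (FRI) signal, such as a periodic stream of $K$ Diracs, is determined by a few of its Fourier coefficients [1]. In the generalized setting (GenFRI) of Pan *et al.* [2], these coefficients are seen only through a linear operator. Simeoni *et al.* [3] invert this operator by alternating gradient steps with Cadzow denoising, whose only nonlinear ingredient is the projection onto matrices of rank at most $K$.

Besson [4] recently gave a quantitative local analysis of a generalized version of this method, called GCPGD. That work also observes that the rank projection is discontinuous and that the fixed points of the denoiser form a nonconvex set. The hypotheses of regularization by denoising (RED-PRO) [5] therefore fail, and [4] concludes that global guarantees are out of reach for this family of algorithms. These two observations exclude a method of proof, but leave the underlying question open: *given a projection onto a nonconvex model, and measurements that determine every model point stably, when can some algorithm find the signal from an arbitrary start?*

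Stability is measured by the restricted condition number $\kappa$ of the operator on differences of model points. Any finite $\kappa$ makes the signal identifiable. Projected gradient descent (PGD) is known to converge globally when $\kappa<2$, that is, when the restricted isometry constant is below $1/3$. This was proved for sparse vectors [6], low-rank matrices [7], manifolds [8] and general closed sets [9]; see also [10] for unions of subspaces. The recurring constant could reflect a weakness of PGD, removable by momentum, preconditioning, randomization or restarts.

The negative results known to us do not decide this point. Sharp limits have been obtained for particular methods, including $\ell_1$ minimization [11], [12] and iterative thresholding [13]. Traonmilin *et al.* [14] study optimal projections within the PGD template. Closest in spirit, Gupta *et al.* [15] show under a cryptographic assumption that posterior sampling can be intractable even when the prior has efficient denoisers. Their result does not locate a threshold in the conditioning of the measurements.

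This paper settles the question in the worst case over models. It makes four contributions.

- We give an algorithm that converges globally on every model when $\kappa\le2$. This includes the endpoint, where PGD can stall (Theorem 1).
- For $\kappa>2$, we prove that every randomized algorithm needs exponentially many projections on some model (Theorem 2). The same construction shows that the noise amplification of our algorithm, of order $(2-\kappa)^{-1/2}$, cannot be improved with subexponentially many projections.
- We find the exact exponent for noiseless data. With an $n$-dimensional null space, the worst-case cost of halving the error is $((\kappa+2)/4)^{n/2+o(n)}$ projections (Theorem 3 and Corollary 2).
- We show that the threshold persists when the denoiser is an explicit polynomial-time program on a finite integer model. Recovery then takes polynomial time for $\kappa\le2$, and is NP-hard under randomized reductions for every $\kappa>2$ (Theorem 4).

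Section II treats the range $\kappa\le2$ and Section III the range $\kappa>2$. Section IV returns to GenFRI, and Section V lists open questions. Proofs are collected in the supplementary material.

## II. On Global Quasi-Nonexpansiveness of Averaged Denoising

### A. Preliminaries

We work in $\mathbb R^N$ with the Euclidean norm. Complex signals and weighted norms are covered by a choice of real orthonormal coordinates.

**Definition 1 (Instance).** Let $\kappa\ge1$ and $\nu\ge0$. A *$(\kappa,\nu)$-instance* consists of a matrix $G\in\mathbb R^{L\times N}$, a closed model set $\Sigma\subset\mathbb R^N$, a signal $x^\star\in\Sigma$, data $y=Gx^\star+\epsilon$ with $\|\epsilon\|\le\nu$, and a Borel denoiser $D:\mathbb R^N\to\Sigma$, such that

$$\kappa^{-1}\|x-x'\|^2\le\|G(x-x')\|^2\le\|x-x'\|^2\qquad(x,x'\in\Sigma),\tag{1}$$

$$\|q-D(q)\|\le\|q-x^\star\|\qquad(q\in\mathbb R^N).\tag{2}$$

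The instance is *exact* if $D(q)$ is always a nearest point of $\Sigma$ to $q$.

The upper constant in (1) is assumed known and has been scaled to one. Nothing is assumed about $G$ in other directions, or about the continuity of $D$. Our algorithms use only (2), whereas our lower bounds hold for exact instances.

**Definition 2 (Denoiser-Based Algorithm).** A *denoiser-based algorithm* receives $G,y,\kappa,\nu$, a point $v_0$ and a radius $R_0\ge\|v_0-x^\star\|$. It may use randomness and unlimited computation, but it learns about $\Sigma$ only by calling $D$ at adaptively chosen points. We write $Q(\kappa,G)$ for the least worst-case number of calls with which such an algorithm returns a point within $R_0/2$ of $x^\star$, with probability at least $1/2$, on every exact $(\kappa,0)$-instance with matrix $G$.

The initial radius may be arbitrarily large. A single call provides a valid pair, namely $v_0=D(0)$ and $R_0=\sqrt\kappa\,(\|Gv_0-y\|+\nu)$.

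### B. The Averaged Denoiser

Algorithm 1 keeps an anchor $v$ fixed, calls $D$ at gradient corrections of $v$, and averages the answers. It returns their mean $m$ and a certificate $d$.

> **Algorithm 1: Averaged denoiser**
>
> **Require:** anchor $v\in\mathbb R^N$, integer $T>12$.
>
> Set $s_0:=0$. For $k=1,\dots,T$:
>
> $\qquad x_k:=D(v-12\,G^{\mathsf T}s_{k-1}),\qquad r_k:=Gx_k-y,\qquad s_k:=\dfrac{r_1+\dots+r_k}{T+k}.$
>
> Set $m:=\frac1T\sum_kx_k$ and $V:=\frac1T\sum_k\|x_k-m\|^2$.
>
> **Return** $m$ and $d:=(1-12/T)\,\big(V+6\|Gm-y\|^2\big)$.

This is an iteration of Frank–Wolfe type [16] on mixtures of model points. Passing to mixtures convexifies the squared norm on $\Sigma$, as in the quadratic envelopes of [17], [18].

**Lemma 1 (Two-Sided Certificate).** *Let $\kappa\ge3/2$ and $\lambda:=(\kappa-1)/(1-12/T)$. On every $(\kappa,\nu)$-instance and for every $v\in\mathbb R^N$, the output of Algorithm 1 satisfies*

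$$\|m-v\|^2+d\le\|x^\star-v\|^2+12\nu^2,\tag{3}$$

$$\|m-x^\star\|^2\le\lambda d+2\kappa\nu^2.\tag{4}$$

*See Section S.I for the proof.*

**Remark 1 (Global Regularity Is Restored).** For $\nu=0$, Lemma 1 gives

$$\|m-x^\star\|^2\le\lambda\big(\|v-x^\star\|^2-\|m-v\|^2\big).$$

If $\kappa<2$ and $T$ is large, then $\lambda<1$. The map $v\mapsto m$ is then firmly quasi-nonexpansive on all of $\mathbb R^N$, and $x^\star$ is its only fixed point. It thus has the regularity required in [5], even when $D$ does not.

### C. Global Convergence up to the Threshold

At $\kappa=2$, Lemma 1 alone gives no contraction. Algorithm 2 obtains one by trying $2N$ anchors. Here $e_1,\dots,e_N$ is the standard basis.

> **Algorithm 2: Certified averaged descent**
>
> **Require:** $v_0$, $R_0$, $T$.
>
> For $j=0,1,\dots$, while $R_j>0$:
>
> 1. Let $t$ be the integer power of two with $R_j^2/(4N)<t^2\le R_j^2/N$.
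> 2. Run Algorithm 1 at the $2N$ anchors $v_j\pm te_i$. Keep an output $(m,d)$ with the least $d$.
> 3. Set $v_{j+1}:=m$ and $R_{j+1}^2:=\lambda d+2\kappa\nu^2$.

**Theorem 1 (Global Convergence).** *Let $N\ge2$ and $3/2\le\kappa\le2$. Set $\gamma:=\max\{2-\kappa,\,1/(2N)\}$ and $T:=\lceil24/\gamma\rceil$. On every $(\kappa,\nu)$-instance, and for every $v_0$ and $R_0\ge\|v_0-x^\star\|$, the iterates of Algorithm 2 satisfy*

$$\|v_j-x^\star\|^2\le R_j^2\le(1-\gamma/2)^jR_0^2+\frac{40\,\nu^2}{\gamma}.\tag{5}$$

*In particular, for $\nu=0$, the error $\eta R_0$ with $\eta\le1/2$ is reached after $O(N^3\ln(1/\eta))$ calls.*

*See Section S.II for the proof.*

Smaller values of $\kappa$ are covered by taking $\kappa=3/2$. Convergence for $\kappa<2$ is already known for PGD [9]. Theorem 1 adds the endpoint and a noise amplification whose order is shown below to be optimal.

**Remark 2 (PGD at the Endpoint).** Take $\Sigma=\{(1,0),(-1,0),(0,1)\}$, $G=(1\;\;0)$ and $x^\star=(0,1)$, so that $\kappa=2$. Every point of the horizontal axis has one of $(\pm1,0)$ among its nearest model points. With this selection, PGD started on that axis never leaves it, whatever the step sizes and relaxations.

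## III. Reconstruction Beyond the Threshold

### A. A Lower Bound for Every Algorithm

**Theorem 2 (Exponential Lower Bound).** *Let $\kappa>2$. Let $G\in\mathbb R^{L\times N}$ have orthonormal rows, and suppose that $n:=\min(L-1,\,N-L)\ge2$. Then*

$$Q(\kappa,G)\ge\frac14\left(\frac{\kappa+2}{4}\right)^{(n-1)/2}.\tag{6}$$

*See Section S.III for the proof.*

The hard model consists of the signal and two spheres of decoys, each with a cap removed. A call reveals nothing unless it singles out a direction that is strongly correlated or anticorrelated with the signal. Hiding a solution in a random spherical cap is a classical device [19]. Here it has to be made compatible with (1) for every $\kappa>2$.

**Remark 3 (Unions of Subspaces).** FRI models are invariant under scaling, but this property does not help. Theorem 2 remains true for models that are unions of lines through the origin. The price is one more measured coordinate, a factor $2$ in (6), and an arbitrarily small increase of $\kappa$ (Section S.III).

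The construction also limits robustness below the threshold.

**Corollary 1 (Noise Amplification).** *Let $0<\delta\le1/2$, $n\ge2$ and $N=2n+1$. There is a matrix $G\in\mathbb R^{N\times N}$ with the following property. Any denoiser-based algorithm that attains error at most $\nu/\sqrt{8\delta}$, with probability at least $1/2$, on all exact $(2-\delta,\nu)$-instances with matrix $G$ and all $\nu>0$, needs at least $\frac14(1+\delta/4)^{(n-1)/2}$ calls.*

*See Section S.III for the proof.*

A minimizer of $\|Gx-y\|$ over $\Sigma$ has error at most $2\sqrt\kappa\,\nu$. In contrast, for fixed $\kappa\in[3/2,2)$ and large $N$, the best worst-case error attainable with subexponentially many calls is of order $\nu/\sqrt{2-\kappa}$.

### B. The Exact Exponent

We now show that the base of the exponential in (6) is optimal. The main step is an inequality for the Gaussian channel.

Let $\pi$ be a finitely supported probability measure on $\mathbb R^n$. Let $\xi\sim\pi$ and $Z_t=t\xi+B_t$, where $B$ is an independent standard Brownian motion. Write

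$$a_t(z):=\mathbb E[\xi\mid Z_t=z],\qquad \operatorname{mmse}(t):=\mathbb E\|\xi-a_t(Z_t)\|^2,$$

and let $I(t)$ be the mutual information between $\xi$ and $Z_t$, in nats.

**Lemma 2 (Antithetic Posteriors).** *For every $t>0$ there is a coupling of two copies $Z_t,Z_t'$ of the channel output such that*

$$\mathbb E\|a_t(Z_t)-a_t(Z_t')\|^2\ge4\big(e^{2I(t)/n}-1\big)\operatorname{mmse}(t).\tag{7}$$

*See Section S.IV for the proof.*

The coupling runs two copies of Eldan's stochastic localization [20], [21] with opposite driving noises. It yields a statement about arbitrary point clouds: each contains a cluster that is tight compared with its distance to a second cluster. For a probability measure $\mu$ with mean $a$, put $\operatorname{Var}\mu:=\int\|\xi-a\|^2\,d\mu$.

**Lemma 3 (Two Clusters).** *Let $\tau>1$ and $\varepsilon>0$, and let $n\ge n_0(\tau,\varepsilon)$. For every finitely supported probability measure $\pi$ on the unit ball of $\mathbb R^n$, there are probability measures $\mu,\mu'\le\tau^{n/2}e^{\varepsilon n}\pi$ such that*

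$$\iint\|\xi-\xi'\|^2\,d\mu(\xi)\,d\mu'(\xi')\ge(4\tau-2)\operatorname{Var}\mu-\varepsilon.\tag{8}$$

*See Section S.V for the proof.*

We apply Lemma 3 to the candidate signals that have not yet been excluded. Once $4\tau-2>\kappa$, there is an anchor at which every possible answer of Algorithm 1 either locates the signal or excludes part of one cluster.

**Theorem 3 (Matching Upper Bound).** *Let $\kappa>2$ and $0<\delta\le1$, and suppose that $n:=\dim\ker G\ge n_1(\kappa,\delta)$. There is a deterministic denoiser-based algorithm that returns a point within $R_0/2$ of $x^\star$ on every $(\kappa,0)$-instance with matrix $G$, using at most*

$$\left(\frac{\kappa+2}{4}+\delta\right)^{n/2}$$

*calls. Only calls are counted, not the computation between them.*

*See Section S.VI for the proof.*

Repeating the algorithm $j$ times gives error $2^{-j}R_0$. Theorems 2 and 3 together give the main formula of this paper.

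**Corollary 2 (Exact Exponent).** *For every $\kappa>2$,*

$$\lim_{n\to\infty}\frac1n\,\ln\sup_{\dim\ker G=n}Q(\kappa,G)=\frac12\ln\frac{\kappa+2}{4}.\tag{9}$$

*This exponent is attained along every sequence of matrices with orthonormal rows and $L>N/2$.*

When there are few measurements, a cruder bound that does not involve $N$ is preferable.

**Proposition 1 (Few Measurements).** *For every $\kappa\ge1$ and $G\in\mathbb R^{L\times N}$, we have $Q(\kappa,G)\le\lceil3e^{1024\kappa^2L}\rceil$.*

*See Section S.VII for the proof.*

Hence, for fixed $\kappa>2$ and orthonormal rows, $\ln Q(\kappa,G)$ is of order $\min(L,N-L)$ as this quantity grows, at every undersampling ratio.

A transition of the same kind is known for fixed points of Lipschitz maps. They can be approximated efficiently in the Euclidean nonexpansive case [22], while general Lipschitz maps require exponentially many evaluations [23]. Those results do not apply to discontinuous projections.

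### C. Explicit Denoisers

A lower bound on calls leaves open whether reading the code of the denoiser could help. In the worst case it does not move the threshold.

A *polynomial-time family* assigns to each binary string $\sigma$ the following objects:

- a rational matrix $G_\sigma$ and a rational vector $y_\sigma$, both computable in polynomial time;
- a nonempty model $\Sigma_\sigma\subset\mathbb Z^N$, with $N\ge2$, whose entries have bit length polynomial in the length of $\sigma$;
- a nearest-point map $D_\sigma$ onto $\Sigma_\sigma$, such that $(\sigma,q)\mapsto D_\sigma(q)$ is computable in polynomial time for rational $q$.

We call $\sigma$ *$\kappa$-admissible* if (1) holds and $y_\sigma=G_\sigma x^\star$ for some $x^\star\in\Sigma_\sigma$.

**Theorem 4 (Computational Dichotomy).**

1. *For every polynomial-time family, a deterministic polynomial-time algorithm computes $x^\star$ exactly from every $2$-admissible string.*
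2. *For every $\kappa>2$ there is a polynomial-time family with the following property. If a randomized polynomial-time algorithm finds a point within $\|x^\star\|/2$ of $x^\star$, with probability at least $1/2$, on every $\kappa$-admissible string, then $\mathrm{NP}=\mathrm{RP}$.*

*See Section S.VIII for the proof.*

The signal in part 2 is the image of a satisfying assignment under a list-decodable code. Encoding NP witnesses in this way is an idea of Kumar and Sivakumar [24]. The decoys ensure that the signal is the nearest model point only to queries from which it can be decoded, so the exact projection stays efficient.

## IV. Consequences for GenFRI

Let $\mathcal T$ map a vector of $2M+1$ Fourier coefficients to its square Toeplitz matrix. Put $\Gamma:=\mathcal T^*\mathcal T$ and $\mathcal T^\dagger:=\Gamma^{-1}\mathcal T^*$, and let $F$ be the GenFRI measurement matrix. Take for $\Sigma$ the matrices of rank at most $K$, for $D$ the truncated singular value decomposition, and

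$$G(X):=\big(F\mathcal T^\dagger X,\;X-\mathcal T\mathcal T^\dagger X\big),$$

where the second component is observed to be zero. CPGD [3] and GCPGD [4] are then denoiser-based algorithms, for any step sizes, relaxation and number of inner cycles.

Up to scaling, (1) is the lifted restricted isometry property of Wu *et al.* [25] at rank $2K$, with $\kappa=(1+\delta_{2K})/(1-\delta_{2K})$. When $F\Gamma^{-1/2}$ is a normalized complex Gaussian matrix, their Theorem 1 gives $\delta_{2K}\le1/3$ with high probability from $O(K\ln^2M)$ measurements. In that event our Theorem 1 applies to every stream of $K$ Diracs, with no condition on separation, nontangentiality or initialization. For $\delta_{2K}<1/3$, global convergence of PGD already follows by combining [25] with [7]. The obstructions found in [4] therefore do not prevent global convergence.

Theorems 2 and 4 identify the actual obstruction. An efficient global guarantee for $\kappa>2$ must use some property of the model beyond its projection and (1). Such properties exist for the full set of low-rank matrices, where nuclear-norm minimization succeeds for $\delta_{2K}<1/\sqrt2$ [12]. They cannot be presumed for a model known only through its denoiser.

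## V. Conclusion

For reconstruction through a projection onto an arbitrary model, efficient global recovery can be guaranteed exactly when the restricted condition number is at most two. Below this value, the optimal noise amplification grows like $(2-\kappa)^{-1/2}$. Above it, the worst-case noiseless cost is $((\kappa+2)/4)^{n/2+o(n)}$ calls, and recovery is NP-hard under randomized reductions even with an explicit denoiser. Two questions remain open: the exact exponent when $L$ is a small fraction of $N$, and the optimal polynomial cost at $\kappa=2$.

---

# Supplementary Material

## S.I. Proof of Lemma 1 (Two-Sided Certificate)

Put $\bar r:=Gm-y$ and $\Omega:=\frac1T\sum_k\|r_k\|^2$. A variance is half the mean squared pairwise distance, so the upper bound in (1) gives

$$\frac1T\sum_k\|G(x_k-m)\|^2\le V,\qquad\text{hence}\qquad\Omega\le V+\|\bar r\|^2.\tag{S1}$$

Expanding (2) at $q=v-12G^{\mathsf T}s_{k-1}$ gives

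$$\|x_k-v\|^2+24\langle s_{k-1},r_k\rangle\le\|x^\star-v\|^2-24\langle s_{k-1},\epsilon\rangle .$$

The last term is at most $12\|s_{k-1}\|^2+12\nu^2$. With $w_k:=r_k-s_{k-1}$, we obtain

$$\|x_k-v\|^2+12\big(\|r_k\|^2-\|w_k\|^2\big)\le\|x^\star-v\|^2+12\nu^2.\tag{S2}$$

Since $s_k=s_{k-1}+w_k/(T+k)$,

$$(T+k)\|s_k\|^2-(T+k-1)\|s_{k-1}\|^2=\|r_k\|^2-\Big(1-\frac1{T+k}\Big)\|w_k\|^2 .$$

Sum over $k$, and use $s_T=\bar r/2$ and $1-\frac1{T+k}\ge\frac T{T+1}$. This gives

$$\frac1T\sum_k\|w_k\|^2\le\Big(1+\frac1T\Big)\Big(\Omega-\frac{\|\bar r\|^2}2\Big)\le\Omega-\frac{\|\bar r\|^2}2+\frac\Omega T .$$

Averaging (S2) over $k$ therefore yields

$$\|m-v\|^2+V+6\|\bar r\|^2-\frac{12\,\Omega}T\le\|x^\star-v\|^2+12\nu^2 .$$

By (S1), $\Omega\le V+6\|\bar r\|^2$, and (3) follows.

For (4), the lower bound in (1) and (S1) give

$$V+\|m-x^\star\|^2=\frac1T\sum_k\|x_k-x^\star\|^2\le\frac\kappa T\sum_k\|G(x_k-x^\star)\|^2\le\kappa V+\kappa\|\bar r+\epsilon\|^2 .$$

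Thus $\|m-x^\star\|^2\le(\kappa-1)V+2\kappa\|\bar r\|^2+2\kappa\nu^2$. Since $2\kappa\le6(\kappa-1)$ for $\kappa\ge3/2$, the right-hand side is at most $\lambda d+2\kappa\nu^2$. ∎

## S.II. Proof of Theorem 1 (Global Convergence)

The bound $\|v_j-x^\star\|\le R_j$ holds for $j=0$ by assumption and for $j\ge1$ by (4).

Let $\rho:=\|x^\star-v_j\|$. Some coordinate of $x^\star-v_j$ has modulus at least $\rho/\sqrt N$. One of the anchors $v$ therefore satisfies

$$\|x^\star-v\|^2\le\rho^2-2\rho t/\sqrt N+t^2 .$$

Write $t=\theta R_j/\sqrt N$ with $\theta\in(1/2,1]$. The right-hand side is convex in $\rho\in[0,R_j]$. At $\rho=0$ it is at most $R_j^2/N$, and at $\rho=R_j$ it equals $R_j^2(1-(2\theta-\theta^2)/N)$. For $N\ge2$, both values are at most $R_j^2(1-\frac1{2N})$. By (3), the selected certificate obeys

$$d\le\Big(1-\frac1{2N}\Big)R_j^2+12\nu^2 .$$

We have $(\kappa-1)(1-\frac1{2N})\le1-\gamma$ and $1-12/T\ge1-\gamma/2$. Also $\gamma\le1/2$, so $\lambda\le4/3$. Hence

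$$R_{j+1}^2\le\frac{1-\gamma}{1-\gamma/2}R_j^2+(12\lambda+2\kappa)\nu^2\le(1-\gamma/2)R_j^2+20\nu^2 .$$

Iterating gives (5). Each iteration makes $2NT=O(N^2)$ calls, and $O(N\ln(1/\eta))$ iterations suffice when $\nu=0$. ∎

## S.III. Proof of Theorem 2 (Exponential Lower Bound) and of Its Consequences

*The model.* Choose an $(n+1)$-dimensional subspace of the row space of $G$ and an $n$-dimensional subspace of its kernel. The model will lie in their sum, so the remaining components of a query do not affect its nearest points. We may thus work in $\mathbb R\times\mathbb R^n\times\mathbb R^n$. The first two components of a vector form its *measured part*, and the third is its *hidden part*. Condition (1) then says that each difference of model points satisfies

$$\|\text{hidden part}\|^2\le(\kappa-1)\,\|\text{measured part}\|^2.\tag{S3}$$

Define $b,c>0$ by $c^2=\frac{\kappa-2}{\kappa+2}$ and $2b^2=1-c^2=\frac4{\kappa+2}$. Then

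$$2(\kappa-1)b^2=1+3c^2,\qquad\text{so}\qquad(\kappa-1)b^2\ge c^2.\tag{S4}$$

For $s=\pm1$ and a unit vector $u\in\mathbb R^n$, define the decoy $z(s,u):=(sb,\,sbu,\,cu)$. Let $\Sigma_0$ be the set of all decoys. For a unit vector $\xi\in\mathbb R^n$, put

$$x^\star:=(0,0,\xi),\qquad\Sigma_\xi:=\{x^\star\}\cup\{z(s,u):\langle u,\xi\rangle\ge-c\}.$$

All these points have norm one. The algorithm receives $y=0$, $v_0=0$ and $R_0=1$.

There are three kinds of differences.

| Difference | Squared hidden part | Squared measured part |
|---|---|---|
| $z(s,u)-z(s,u')$ | $c^2\lVert u-u'\rVert^2$ | $b^2\lVert u-u'\rVert^2$ |
| $z(1,u)-z(-1,u')$ | at most $4c^2$ | at least $4b^2$ |
| $z(s,u)-x^\star$ | $1+c^2-2c\langle u,\xi\rangle\le1+3c^2$ | $2b^2$ |

In each case (S3) follows from (S4).

*The denoiser.* Fix a Borel nearest-point map onto $\Sigma_0$, written $D_0(q)=z(s(q),u(q))$. Among unit vectors, the nearest to $q=(q_1,q_2,q_3)$ is the one with the largest inner product with $q$. Align $u$ with $q_3$, and choose $s$ so that the measured part contributes a nonnegative amount. This shows that $\langle q,D_0(q)\rangle\ge c\|q_3\|$. Hence $D_0(q)$ is a nearest point of $\Sigma_\xi$ whenever

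$$\langle q_3,\xi\rangle\le c\|q_3\|\qquad\text{and}\qquad\langle u(q),\xi\rangle\ge-c.\tag{S5}$$

Let $D_\xi$ equal $D_0$ where (S5) holds, and any Borel nearest-point map onto $\Sigma_\xi$ elsewhere.

*Counting calls.* Let $\xi$ be uniform on the unit sphere. A cap of angular radius $\theta\le\pi/2$ has probability

$$\frac{\int_0^\theta\sin^{n-2}\phi\,d\phi}{2\int_0^{\pi/2}\sin^{n-2}\chi\,d\chi}\le\frac12\sin^{n-1}\theta .$$

The inequality follows from the substitution $\sin\phi=\sin\theta\sin\chi$, for which $d\phi\le\sin\theta\,d\chi$. For fixed $q$, condition (S5) thus fails with probability at most $(1-c^2)^{(n-1)/2}$.

Consider an algorithm making at most $Q$ calls, and fix its internal randomness. Run it with $D_0$ as the denoiser. Its queries and its output $\hat x$ do not depend on $\xi$. If (S5) holds for all these queries, the run with $D_\xi$ is identical. Moreover, $\|\hat x-x^\star\|\le1/2$ confines $\xi$ to a cap of angular radius $\pi/6$, which has probability at most $2^{-n}$. The success probability, averaged over $\xi$, is therefore at most

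$$Q\,(1-c^2)^{(n-1)/2}+2^{-n}.$$

This must be at least $1/2$, which gives (6) for $n\ge2$. ∎

*Proof of Remark 3.* Add a measured coordinate. For $H>0$, take as model the union of the lines $\mathbb R\,(H,x)$ with $x\in\Sigma_\xi$. The signal is $(H,x^\star)$, and the algorithm receives $v_0=(H,0)$ and $R_0=1$.

All generators have the same norm. A nearest line to $(q_0,q)$ therefore maximizes $|Hq_0+\langle q,x\rangle|$, and is found from the two calls $D_\xi(\pm q)$.

It remains to check (1). Put $\Lambda:=\sqrt{\kappa-1}$. For real $s,t$, let $p$ and $w$ be the measured and hidden parts of $sx-tx'=s(x-x')+(s-t)x'$. By (S3) and $\|x'\|=1$,

$$\|w\|\le\Lambda\|p\|+(\Lambda+1)|s-t|.$$

The Cauchy–Schwarz inequality gives

$$\|w\|^2\le\Big(\Lambda^2+\frac{(\Lambda+1)^2}{H^2}\Big)\big(\|p\|^2+H^2(s-t)^2\big).$$

So (1) holds with constant $\kappa+(\Lambda+1)^2/H^2$, which tends to $\kappa$ as $H\to\infty$. ∎

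*Proof of Corollary 1.* Use $\Sigma_\xi$ and $D_\xi$ as constructed for the value $2+\delta$. Take

$$G:=\operatorname{diag}\big(I_{n+1},\sqrt{2\delta}\,I_n\big),\qquad y:=0,\qquad\nu:=\|Gx^\star\|=\sqrt{2\delta}.$$

Then $\|G\|\le1$. By (S3), every nonzero difference $u$ of model points satisfies

$$\frac{\|Gu\|^2}{\|u\|^2}\ge\frac{1+2\delta(1+\delta)}{2+\delta}\ge\frac1{2-\delta}.$$

These are exact $(2-\delta,\nu)$-instances, and the inputs of the algorithm do not depend on $\xi$. Since $\nu/\sqrt{8\delta}=1/2$, the counting argument applies unchanged. ∎

## S.IV. Proof of Lemma 2 (Antithetic Posteriors)

The posterior of $\xi$ given $Z_t=z$ is

$$\pi_{t,z}(d\xi)\propto e^{\langle z,\xi\rangle-t\|\xi\|^2/2}\,\pi(d\xi).$$

Its mean is $a_t(z)$. Its covariance $C_t(z)=\nabla a_t(z)$ is bounded.

We use two standard facts. First, for a Brownian motion $W$, the unique strong solution of $dZ_t=a_t(Z_t)\,dt+dW_t$ with $Z_0=0$ has the law of $(t\xi+B_t)_{t\ge0}$, and $d[a_t(Z_t)]=C_t(Z_t)\,dW_t$ [20], [21]. Second, $dI/dt=\frac12\operatorname{mmse}(t)$ [26].

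Let $Z$ solve this equation with driving noise $W$, and let $Z'$ solve it with driving noise $-W$. Write $C:=C_t(Z_t)$ and $C':=C_t(Z_t')$, and set

$$f(t):=4\operatorname{mmse}(t),\qquad g(t):=\mathbb E\|a_t(Z_t)-a_t(Z_t')\|^2,\qquad S_\pm(t):=\mathbb E\|C\pm C'\|_F^2 .$$

If $\pi$ is a point mass there is nothing to prove. Otherwise $f>0$.

The Itô isometry gives $dg/dt=S_+$. Since $\operatorname{mmse}(t)=\mathbb E\|\xi\|^2-\mathbb E\|a_t(Z_t)\|^2$, it also gives

$$\frac{df}{dt}=-2\,\mathbb E\|C\|_F^2-2\,\mathbb E\|C'\|_F^2=-S_+-S_- .$$

As $g\ge0$, it follows that

$$\frac d{dt}\ln\frac{f+g}f=-\frac{S_-}{f+g}+\frac{S_++S_-}f\ge\frac{S_+}f .$$

By the Cauchy–Schwarz inequality,

$$S_+\ge\frac1n\big(\mathbb E\operatorname{tr}(C+C')\big)^2=\frac4n\operatorname{mmse}(t)^2 .$$

Hence $S_+/f\ge\operatorname{mmse}(t)/n=\frac2n\,dI/dt$. Integrating from $g(0)=I(0)=0$ gives $f+g\ge e^{2I/n}f$, which is (7). ∎

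## S.V. Proof of Lemma 3 (Two Clusters)

Define

$$\Phi(\mu,\mu'):=\iint\|\xi-\xi'\|^2\,d\mu\,d\mu'-(4\tau-2)\operatorname{Var}\mu .$$

On probability measures on the unit ball, $\Phi$ is bounded and Lipschitz in total variation, with constants depending only on $\tau$. Set

$$J:=\frac n2\ln\tau,\qquad t_*:=\Big\lceil\frac{8\tau n\ln\tau}\varepsilon\Big\rceil,\qquad u:=n^{2/3}.$$

Below, "large $n$" depends only on $\tau$ and $\varepsilon$.

*Step 1: equalizing the information.* Let

$$i_t(\xi,z):=\ln\frac{d\pi_{t,z}}{d\pi}(\xi),\qquad h_t(\xi):=\mathbb E\,i_t(\xi,t\xi+B_t),$$

where the expectation is over $B$. Along $Z_t=t\xi+B_t$, Itô's formula gives

$$d\,i_t(\xi,Z_t)=\langle\xi-a_t(Z_t),dB_t\rangle+\tfrac12\|\xi-a_t(Z_t)\|^2\,dt .$$

Thus $h_0=0$ and $0\le\partial_th_t\le2$. The map $z\mapsto i_t(\xi,z)$ has gradient $\xi-a_t(z)$, so it is $2$-Lipschitz. By the Gaussian Poincaré inequality, the variance of $i_t(\xi,Z_t)$ given $\xi$ is at most $4t$.

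Label each support point by the first integer $t\in[1,t_*]$ with $h_t(\xi)\ge J$, or by $\infty$ if there is none. Some label class $S$ has $\pi(S)\ge1/(t_*+1)$. From now on, $t$ denotes its label, or $t_*$ if the label is $\infty$. On $S$ we have

$$J\le h_t\le J+2\quad\text{(finite label)},\qquad h_t<J\quad\text{(label }\infty).\tag{S6}$$

Let $\tilde\pi:=\pi(\cdot\mid S)$, and mark with a tilde all quantities computed for this prior. Let $P$ and $\tilde P$ be the laws of $Z_t$ under the two priors, and put $\varrho:=d\tilde P/dP$. Then

$$\varrho\le t_*+1,\qquad\tilde i_t(\xi,z)=i_t(\xi,z)-\ln\varrho(z)\quad(\xi\in S).$$

Since $0\le\mathbb E_{\tilde P}\ln\varrho\le\ln(t_*+1)$,

$$\int h_t\,d\tilde\pi-\ln(t_*+1)\le\tilde I(t)\le\int h_t\,d\tilde\pi.\tag{S7}$$

Also $\tilde P(\varrho\le e^{-u})\le e^{-u}$. Combining this with (S6) and Chebyshev's inequality, we get for $\xi\sim\tilde\pi$

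$$\Pr\big[\tilde i_t(\xi,Z_t)>J+2+2u\big]\le\delta_n:=4t_*/u^2+e^{-u}.\tag{S8}$$

Note that $\delta_n\to0$.

*Step 2: the inequality in expectation.* Apply Lemma 2 to $\tilde\pi$. Let $\mu_0,\mu_0'$ be the two random posteriors. Each has expected variance $\widetilde{\operatorname{mmse}}(t)\le1$. The mean squared distance between independent draws from two measures is the sum of their variances and the squared distance between their means. Hence

$$\mathbb E\,\Phi(\mu_0,\mu_0')\ge4\big(e^{2\tilde I(t)/n}-\tau\big)\,\widetilde{\operatorname{mmse}}(t).\tag{S9}$$

If the label is finite, (S6) and (S7) give $e^{2\tilde I(t)/n}\ge\tau\,(t_*+1)^{-2/n}$, and this lower bound tends to $\tau$.

If the label is $\infty$, then $\tilde I(t_*)\le J$. The mmse is nonincreasing and equals twice the derivative of the mutual information. Therefore

$$\widetilde{\operatorname{mmse}}(t_*)\le2J/t_*\le\varepsilon/(8\tau).$$

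In both cases, (S9) gives $\mathbb E\,\Phi(\mu_0,\mu_0')\ge-\varepsilon/2$ for large $n$.

*Step 3: choosing a realization.* Let $\beta$ be the $\mu_0$-mass of the set where $d\mu_0/d\tilde\pi>e^{J+2+2u}$, and define $\beta'$ likewise. By (S8), $\mathbb E(\beta+\beta')\le2\delta_n$. So $\beta+\beta'\le\sqrt{\delta_n}$ outside an event of probability at most $2\sqrt{\delta_n}$.

As $\Phi$ is bounded, for large $n$ some realization has both $\beta+\beta'\le\sqrt{\delta_n}$ and $\Phi(\mu_0,\mu_0')\ge-3\varepsilon/4$. Remove the two exceptional sets and renormalize to obtain $\mu$ and $\mu'$. For large $n$, continuity in total variation gives $\Phi(\mu,\mu')\ge-\varepsilon$, and

$$\mu,\mu'\le2(t_*+1)\,e^{J+2+2u}\,\pi\le\tau^{n/2}e^{\varepsilon n}\pi .\qquad∎$$

## S.VI. Proof of Theorem 3 (Matching Upper Bound)

We use a halving argument in the style of [27].

*Parameters.* Put $\tau:=(\kappa+2)/4+\delta/2$. Choose $T$ so that the constant of Lemma 1 satisfies $\lambda\le\kappa-1+\delta$. Then $\lambda>1$ and

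$$4\tau-2\ge1+\lambda+\delta.\tag{S10}$$

Choose $0<\varepsilon\le\delta/(16\lambda)$ with $\tau e^{4\varepsilon}\le(\kappa+2)/4+\delta$, and put $g:=\delta/(32\lambda^2)$. These constants depend only on $\kappa$ and $\delta$.

Replace $v_0$ by its projection onto the affine space $\{x:Gx=y\}$, which contains $x^\star$. Take this point as the origin and $R_0$ as the unit of length. Then $x^\star$ lies in the unit ball $\mathbb B$ of an $n$-dimensional subspace. The initial *candidates* are the points of a $(g/32)$-net of $\mathbb B$, chosen inside $\mathbb B$ and of size at most $(96/g)^n$.

*Discarding candidates.* Run Algorithm 1 at an anchor with $\|v\|\le3$, and define

$$\varphi(\xi):=d+\|m-v\|^2-\|\xi-v\|^2,\qquad\psi(\xi):=\lambda^{-1}\|m-\xi\|^2-d .$$

By Lemma 1, $\varphi(x^\star)\le0$, $\psi(x^\star)\le0$ and $d+\|m-v\|^2\le16$. In particular $\|m\|\le7$. On $\mathbb B$, both functions are therefore at most $64$ and $16$-Lipschitz.

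Discard every candidate at which $\varphi$ or $\psi$ exceeds $g/2$. A net point within $g/32$ of $x^\star$ is never discarded.

*One round.* Let $\pi$ be uniform on the remaining candidates. Take $\mu,\mu'$ from Lemma 3, with means $a,a'$. We choose an anchor for which either the algorithm stops successfully or

$$\max\Big\{\int\varphi\,d\mu,\ \int\psi\,d\mu'\Big\}\ge g.\tag{S11}$$

Suppose first that $\operatorname{Var}\mu\le1/(8\lambda)$, and take $v:=a$. If $\lambda d\le1/4$, return $m$, which is within $1/2$ of $x^\star$ by (4). Otherwise

$$\int\varphi\,d\mu\ge d-\operatorname{Var}\mu\ge\frac1{8\lambda}\ge g .$$

Suppose next that $\operatorname{Var}\mu>1/(8\lambda)$, and take $v:=a+(a-a')/\lambda$. Then $\|v\|\le3$, and

$$\int\varphi\,d\mu+\int\psi\,d\mu'=\|m-v\|^2+\frac{\|m-a'\|^2+\operatorname{Var}\mu'}\lambda-\|a-v\|^2-\operatorname{Var}\mu .$$

By the choice of $v$, the right-hand side is minimized over $m\in\mathbb R^N$ at $m=a$. By (8) and (S10), it is therefore at least

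$$\frac1\lambda\Big(\iint\|\xi-\xi'\|^2\,d\mu\,d\mu'-(1+\lambda)\operatorname{Var}\mu\Big)\ge\frac{\delta\operatorname{Var}\mu-\varepsilon}\lambda\ge2g .$$

So (S11) holds in this case too.

*Counting rounds.* A function bounded above by $64$ and with mean at least $g$ exceeds $g/2$ with probability at least $g/128$. Since $\mu,\mu'\le\tau^{n/2}e^{\varepsilon n}\pi$, each round that does not stop discards at least a fraction $(g/128)\,\tau^{-n/2}e^{-\varepsilon n}$ of the remaining candidates. One candidate always survives. The algorithm thus stops after at most

$$T\Big(1+\frac{128}g\,\tau^{n/2}e^{\varepsilon n}\,n\ln\frac{96}g\Big)$$

calls. For large $n$ this is at most $(\tau e^{4\varepsilon})^{n/2}$, as required. ∎

## S.VII. Proof of Proposition 1 (Few Measurements)

Let $Z\in\mathbb R^N$ and $Z'\in\mathbb R^L$ be standard Gaussian vectors. By (1) and the Sudakov–Fernique inequality [28], for every $r>0$,

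$$\mathbb E\sup_x\langle Z,x-x^\star\rangle\le\sqrt\kappa\;\mathbb E\sup_x\langle Z',G(x-x^\star)\rangle\le r\sqrt{\kappa L}.$$

The suprema are over $x\in\Sigma$ with $\|x-x^\star\|\le r$, and they are nonnegative.

Put $\rho:=R_0/(2\sqrt\kappa)$ and $t:=R_0/(32\kappa\sqrt L)$. By (2), the point $x:=D(x^\star+tZ)$ satisfies $\|x-x^\star\|^2\le2t\langle Z,x-x^\star\rangle$. Markov's inequality on the shells $2^j\rho<\|x-x^\star\|\le2^{j+1}\rho$ gives

$$\Pr\big[\|x-x^\star\|>\rho\big]\le\sum_{j\ge0}\frac{2t\cdot2^{j+1}\rho\sqrt{\kappa L}}{4^j\rho^2}=\frac12 .$$

The likelihood ratio of $\mathcal N(x^\star,t^2I)$ to $\mathcal N(v_0,t^2I)$ has second moment at most $e^{R_0^2/t^2}$ under the latter. By the Cauchy–Schwarz inequality, $D(v_0+tZ)$ is within $\rho$ of $x^\star$ with probability at least $\frac14e^{-1024\kappa^2L}$.

Make $\lceil3e^{1024\kappa^2L}\rceil$ independent calls of this form, and return the answer with the least residual. With probability at least $1-e^{-3/4}>1/2$, this residual is at most $\rho$. By (1), the error is then at most $\sqrt\kappa\,\rho=R_0/2$. ∎

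## S.VIII. Proof of Theorem 4 (Computational Dichotomy)

*Part 1.* Run Algorithm 2 with $\kappa=2$, $\nu=0$, $v_0=D(0)$ and $R_0^2=2\|Gv_0-y\|^2$. For $j\ge1$, the point $v_j$ is an average of $T$ model points, and $R_j^2$ is a fixed quadratic expression in those points with rational coefficients. All numbers therefore have polynomial bit length, uniformly in $j$. By Theorem 1, $R_j<1/2$ after $O(N\ln(2+R_0))$ iterations. Rounding $v_j$ then gives $x^\star$.

*Part 2.* We use two published results.

- *List decoding* [29]. For each fixed $\theta>0$ there is a polynomial-time encoding $E:\{0,1\}^k\to\{\pm1\}^n$, with $n$ polynomial in $k$, that has the following property. Given $w\in\{\pm1\}^n$, all $\alpha$ with $\langle w,E(\alpha)\rangle\ge\theta n$ can be listed in polynomial time.
- *Unique satisfiability* [30]. If a randomized polynomial-time algorithm finds the satisfying assignment of every Boolean formula that has exactly one, then $\mathrm{NP}=\mathrm{RP}$.

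*The family.* Fix an integer $A\ge3$ with $(1+4/A)^2\le\kappa-1$. Put $B:=A+2$ and $\theta:=1/(2B^2)$. For a formula $\sigma$ in $k$ variables, set

$$H:=\lceil A\sqrt n\,\rceil,\qquad U:=\{u\in\mathbb Z^n:\|u\|^2\le4n\},$$

$$\Sigma_\sigma:=\{(sH,su,u):s=\pm1,\ u\in U\}\ \cup\ \{(0,0,B\,E(\alpha)):\alpha\text{ satisfies }\sigma\}.$$

We call the points of the first set decoys. Let $G_\sigma$ keep the first $n+1$ coordinates, and let $y_\sigma:=0$.

*Admissibility.* Suppose that $\sigma$ has exactly one satisfying assignment, with corresponding model point $x^\star$. We check (S3).

- For two decoys of equal sign, the hidden and measured parts of the difference have equal norms.
- For two decoys of opposite signs, these norms are at most $4\sqrt n$ and at least $2A\sqrt n$.
- For a decoy and $x^\star$, they are at most $(A+4)\sqrt n$ and at least $A\sqrt n$.

So $\sigma$ is $\kappa$-admissible.

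*Decoding from a real vector.* Given a rational $v\ne0$, we can compute in polynomial time a list containing every $\alpha$ with

$$\langle v,E(\alpha)\rangle>\sqrt n\,\|v\|/B.\tag{S12}$$

For the analysis, scale $v$ so that $\|v\|^2=n$, and let $\bar v$ be $v$ with its entries clipped to $[-B,B]$. Since $|v_i|-B\le v_i^2/(4B)$, clipping lowers the inner product by at most $n/(4B)$. Thus (S12) implies $\langle\bar v,E(\alpha)\rangle\ge n/(2B)$.

The vector $\bar v/B$ is the mean of the sign vectors $(\operatorname{sign}(v_i-t))_i$ for $t$ uniform on $[-B,B]$. One of them therefore has inner product at least $\theta n$ with $E(\alpha)$. As $t$ ranges over the reals other than the $v_i$, there are at most $n+1$ such sign vectors. They are found by sorting the entries of $v$, and we list-decode each of them.

*The exact projection.* Let $q=(q_1,q_2,q_3)$ be rational. For each sign $s$, the squared distance from $q$ to $(sH,su,u)$ is separable in the entries of $u$. It can be minimized over $U$ in polynomial time by dynamic programming on the partial sums of $u_i^2$. This gives a nearest decoy.

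We claim that a point $(0,0,BE(\alpha))$ can be nearest to $q$ only if $q_3\ne0$ and (S12) holds for $v=q_3$. If $q_3\ne0$, round $\frac32\sqrt n\,q_3/\|q_3\|$ to a nearest integer vector $u$. The rounding error has norm at most $\sqrt n/2$, so $u\in U$ and $\langle q_3,u\rangle\ge\sqrt n\,\|q_3\|$. If $q_3=0$, take $u=0$. For a suitable sign $s$, the decoy $z=(sH,su,u)$ satisfies

$$\langle q,z\rangle\ge\sqrt n\,\|q_3\|,\qquad\|z\|^2\le\big((A+1)^2+8\big)n<B^2n .$$

The point $(0,0,BE(\alpha))$ has squared norm $B^2n$. If it is at least as close to $q$ as $z$ is, then $B\langle q_3,E(\alpha)\rangle>\sqrt n\,\|q_3\|$. This proves the claim.

To compute $D_\sigma(q)$, decode $q_3$ if it is nonzero, and keep the listed assignments that satisfy $\sigma$. Compare their model points with the nearest decoy, and return the closest. This is an exact nearest-point map, computed in polynomial time for every formula $\sigma$.

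*Hardness.* Let $\sigma$ have the unique satisfying assignment $\alpha$, and suppose that $\|\hat x-x^\star\|\le\|x^\star\|/2$. The hidden part of $\hat x$ is then nonzero and makes an angle of at most $\pi/6$ with $E(\alpha)$. It satisfies (S12), so decoding it and testing the listed assignments recovers $\alpha$. By [30], $\mathrm{NP}=\mathrm{RP}$. ∎
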